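\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cc}{\mathfrak c}
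\newcommand{\cov}{\operatorname{cov}(\mathcal N)}
\newcommand{\CLOS}{\operatorname{CLOS}}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\cl}{\operatorname{cl}}

\title{Randomized Proper Positive-Only\\Learning Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive-only learner sees samples from the positive region of an unknown
concept and is charged for errors of both kinds. Ben-David, Mansouri, and
Mehrotra recently showed that proper learnability in this model can be
independent of ZFC if the learner must be deterministic and must ignore the
order of its sample. Their class has VC dimension two and a domain of
cardinality $\aleph_\omega$. The problem was regarded as settled for randomized
learners, which in this model receive an infinite sequence of coin tosses.

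We show that independence extends to these learners. An explicit class of Borel
subsets of the Cantor space, of VC dimension one, has a proper learner if and
only if the reals are a union of $\aleph_1$ null sets. The example also has a
version on a domain of cardinality $\aleph_1$, and neither parameter can be
lowered. For a second class, even the generalized continuum hypothesis does not
decide learnability. We then determine how much of the known characterization of
randomized learnability holds without regularity assumptions. In ZFC, it holds
on every domain smaller than the covering number of the null ideal. This bound
is sharp if $2^{\aleph_0}<\aleph_\omega$ or Martin's axiom holds. On arbitrary
domains, the characterization is itself independent of ZFC: the least VC
dimension of a counterexample can be any positive integer, and there can also be
no counterexample.
\end{abstract}

\tableofcontents

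\section{Introduction}

A PAC learner \cite{Val84} discovers its false positives by seeing negative
examples. When the data contain only positive examples, this check is missing,
and the learner has to avoid false positives using the structure of the
hypothesis class alone. This is hardest for a \emph{proper} learner, whose
output must belong to the class. The following problem goes back to
Natarajan~\cite{Nat87}.

\begin{problem}[Proper positive-only PAC learning]\label{prob}
Let $\cH$ be a class of subsets of a domain $\cX$. An adversary picks a target
$\ell\in\cH$ and a distribution $\cD$ with $\cD(\ell)>0$. From $n$ independent
draws from $\cD_+=\cD(\cdot\mid\ell)$, find $h\in\cH$ such that
$\cD(h\triangle\ell)\le\varepsilon$ with probability at least $1-\delta$. This
must hold whenever $n\ge m(\varepsilon,\delta)$, where $m$ does not depend on
$\ell$ or $\cD$.
\end{problem}

Two recent papers describe when this is possible. Ben-David, Mansouri, Mehrotra,
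and Zampetakis \cite{BMMZ26} characterized learnability by randomized learners
through two combinatorial conditions. Ben-David, Mansouri, and Mehrotra
\cite{BMM26} then studied deterministic learners, and found a class whose
learnability is independent of ZFC, the standard axioms of set theory.

That independence result has several limitations. The learner is denied both
random bits and the order of the sample, and the class is learnable in ZFC once
it has random bits. The domain has cardinality $\aleph_\omega$, and \cite{BMM26}
characterize deterministic learnability on all smaller domains. Finally, the
generalized continuum hypothesis (GCH) decides the example. This leads to the
question of this paper:

\begin{quote}\centering
\emph{How far does the independence extend once the learner is unrestricted?}
\end{quote}

\subsection{Our Contributions}

We use the model of \cite{BMM26}. Distributions are countably supported, and a
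randomized learner is an arbitrary function of the sample and of a uniformly
random seed in $\{0,1\}^\Nat$. We call a class \emph{learnable} if such a learner
solves Problem~\ref{prob}. All consistency and independence statements assume
that ZFC is consistent.

The relevant cardinal turns out to be $\cov$, the least number of Lebesgue null
sets whose union is the real line. It lies between $\aleph_1$ and
$\cc=2^{\aleph_0}$, and ZFC does not decide whether it equals $\aleph_1$.

\begin{informal}[Independence Without Determinism; see Theorem~\ref{thm:main}]
There is an explicit class of Borel subsets of the Cantor space, of VC dimension
one, that is learnable if and only if $\cov=\aleph_1$. The same holds for a class
of thresholds on a domain of cardinality $\aleph_1$.
\end{informal}

\noindent The two outcomes are far apart. If $\cov=\aleph_1$, then
$\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ samples suffice, even for arbitrary
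Borel distributions. Otherwise, at every sample size, every learner fails on a
distribution supported on two points.

GCH implies $\cov=\aleph_1$, so it decides this example too. Our second example
shows that it does not decide all of them.

\begin{informal}[Independence Under GCH; see Theorem~\ref{thm:gch}]
There is a class of VC dimension two, on a domain of cardinality $\aleph_1$, whose
learnability is independent of ZFC${}+{}$GCH. It is learnable in one and not in the
other of two models that have the same cardinals, reals, hypotheses, and
countably supported distributions. In particular, no dimension of finite
character characterizes learnability.
\end{informal}

\paragraph{The characterization of randomized learning.}
For $S\subseteq\cX$, let $\cH_S=\{h\in\cH:S\subseteq h\}$. The set $S$ is
\emph{realizable} if $\cH_S\ne\varnothing$, and then its \emph{closure} is
$\CLOS_\cH(S)=\bigcap\cH_S$. We call the points outside the closure
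\emph{exterior} to $S$.

\begin{definition}[The two conditions of \cite{BMMZ26}]\label{def:cond}
\leavevmode
\begin{enumerate}
\item \emph{Finite VC dimension:} $\VCdim(\cH)<\infty$.
\item \emph{Uniform exterior separability (UES):} for each $\eta>0$ there is $M$
such that every finite nonempty realizable $S$ has a list
$h_1,\dots,h_M\in\cH_S$ in which each exterior point belongs to at most $\eta M$
entries.
\end{enumerate}
\end{definition}

\noindent According to \cite[Theorem~4]{BMMZ26}, these conditions characterize
learnability, and \cite{BMM26} quote this with no further hypothesis. They are
sufficient in ZFC. However, the class in our first result fails UES in every
model. So their necessity, read without regularity assumptions, is not provable
in ZFC. Call a class \emph{exceptional} if it is learnable and fails UES. Our
remaining results locate the exceptional classes.

\begin{informal}[Domain Size; see Theorem~\ref{thm:domain}]
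In ZFC, the two conditions characterize learnability on every domain of
cardinality less than $\cov$. If $\cc<\aleph_\omega$ or Martin's axiom holds, then
every other domain carries an exceptional class.
\end{informal}

\noindent Thus forcing cannot change the learnability of a fixed class on a
countable domain. A class of VC dimension zero has just one member. Hence both
parameters in our first result are optimal.

For deterministic learners, \cite{BMM26} show in ZFC that their characterization
fails on every sufficiently large domain. For randomized learners, there is no
such theorem.

\begin{informal}[VC Dimension; see Theorem~\ref{thm:dim}]
For each $k\ge1$, it is consistent that the least VC dimension of an exceptional
class is exactly $k$. It is also consistent that no exceptional class exists.
Hence the characterization is independent of ZFC.
\end{informal}

\paragraph{The role of the seed.}
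Our learners use their whole infinite seed, as the definitions in both
\cite{BMMZ26} and \cite{BMM26} permit. This is unavoidable. For learners that
almost surely read finitely many bits, the characterization of \cite{BMMZ26}
holds in ZFC (Remark~\ref{rem:bits}). In particular, the theorems of
\cite{BMM26} on deterministic learners are unaffected, and ours do not imply
them.

\subsection{Technical Overview}

A learner that has seen $S$ needs a random member of $\cH_S$ that contains each
exterior point with small probability. We call this a \emph{separator}. UES asks
for a separator that is uniform on a finite list. All our results concern the gap
between these two requirements.

\paragraph{A random countable ordinal.}
Consider the intervals $[\alpha,\omega_1]$, for $\alpha<\omega_1$. If every sample
point equals $\omega_1$, the learner must choose a countable ordinal $\alpha$ that
exceeds an unknown countable ordinal. No finite list of choices works. But
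suppose that the seed space is a union of null sets $N_\alpha$, $\alpha<\omega_1$.
Then the first $\alpha$ whose set contains the seed exceeds any fixed countable
ordinal almost surely. Conversely, a successful learner yields such a cover. The
underlying construction is Sierpi\'nski's counterexample to Fubini's theorem
\cite{Sie20}. It has long been applied to the data in learning theory
(Appendix~\ref{app:related}), and we apply it to the seed.

\paragraph{A random node of a tree.}
To obtain independence under GCH, we make the learner name a node on level
$\alpha$ of a tree, and charge it for the path to that node. A separator then
spreads positive mass over every level. The levels are countable, so the heavy
nodes form a subtree with finite levels, and this subtree has an uncountable
branch. A Suslin tree has no such branch, but forcing adds one without adding
reals.

\paragraph{Small domains.}
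Drawing $M$ hypotheses from a separator gives, with probability at least $1/2$, a
list that works for any prescribed countable set of exterior points. Choose the
countable set that minimizes this probability. Every further point then rules out
only a null set of draws, and fewer than $\cov$ points cannot rule out all of
them.

\paragraph{Small VC dimension.}
On arbitrary domains we argue differently. If UES fails, every finite list has an
exterior point in a constant fraction of its entries. We take a $k\times L$ array
of seeds and apply a separator to all sums of one seed from each row. This gives
a $k$-dimensional grid of hypotheses, and by density some box in the grid has a
common exterior point. For each direction, choose a common exterior point of the
lower face of the box, as a function of that face alone. If the opposite face
behaves randomly relative to this choice, it avoids the point, and the $k$ chosen
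points are shattered. The choices need not be measurable, so we cannot simply
draw the array at random. We construct it from a Sierpi\'nski set of cardinality
$\aleph_k$, using one cardinal for each row.

\section{Preliminaries}

This section fixes the model and lists the set-theoretic results we cite.
Appendix~\ref{app:prelim} contains the remaining tools.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\delta_x$ be the point mass at $x$. The seed
space is $\Omega=\{0,1\}^\Nat$, with the completed fair-coin measure $\mu$ and
outer measure $\mu^*$. Coordinatewise addition modulo two is written $\oplus$.
Translations preserve $\mu$. By rearranging coordinates, we identify the measure
spaces $\Omega^M$ and $\Omega^\Nat$ with $\Omega$.

\subsection{Positive-only learning}

The domain carries a $\sigma$-algebra $\Sigma$ containing the singletons and the
hypotheses. It is the power set unless we say otherwise. A \emph{learner} maps a
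finite sample $S$ and a seed $r\in\Omega$ to $\cA(S,r)\in\cH$. Put
$\err_\cD(h,\ell)=\cD(h\triangle\ell)$. The class is \emph{learnable} if there
are a learner $\cA$ and a function $m$ with
\begin{equation}\label{eq:pac}
\Pr_{S\sim\cD_+^n,\ r\sim\mu}\bigl[\err_\cD(\cA(S,r),\ell)>\varepsilon\bigr]\le\delta
\end{equation}
for all $\varepsilon,\delta\in(0,1)$, all $n\ge m(\varepsilon,\delta)$, all
$\ell\in\cH$, and all countably supported $\cD$ with $\cD(\ell)>0$.

\begin{remark}[Conventions]
We take \eqref{eq:pac} to include the assertion that the probability exists. That
is, the event is measurable for the completed product measure. No other
regularity is imposed. Theorem~\ref{thm:main} also holds if \eqref{eq:pac} is
read with outer probability. Our learners ignore the order of the sample, while
our lower bounds allow the learner to use it.
\end{remark}

\subsection{Set-theoretic background}

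We write $\omega_k$ for the least ordinal of cardinality $\aleph_k$. Every
countable subset of $\omega_1$ is bounded.

\paragraph{Null sets.}
A measurable set $B\subseteq\Omega$ of positive measure cannot be covered by fewer
than $\cov$ null sets. Indeed, by the zero--one law, the countably many translates
of $B$ by finitely supported sequences cover almost all of $\Omega$. A
\emph{Sierpi\'nski set} is an uncountable subset of $\Omega$ whose intersection
with every null set is countable.

\begin{fact}[see \cite{BJ95,Jec03}]\label{fact:random}
Let $\kappa$ be a regular uncountable cardinal in a model of GCH. Adding $\kappa$
random reals with the measure algebra preserves cardinals and gives a model with
$\cov=\cc=\kappa$ and a Sierpi\'nski set of cardinality $\kappa$. Under Martin's
axiom, a union of fewer than $\cc$ null sets is null.
\end{fact}

\paragraph{Trees.}
A \emph{tree} is a partial order in which the predecessors of each node $t$ are
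well ordered. Their order type is $\hgt(t)$, and $T_\alpha$ is the level of nodes
of height $\alpha$. We call a tree of height $\omega_1$ \emph{normal} if it has one
root and countable levels, and every node has infinitely many immediate
successors and has extensions on all higher levels. A \emph{cofinal branch} is a
chain that meets every level. Such a tree is \emph{Suslin} if all its chains and
antichains are countable. It is \emph{homogeneous} if its automorphisms act
transitively on each level.

\begin{fact}[Jensen; see {\cite[Chapter~IV]{DJ74}} and {\cite[Chapter~15]{Jec03}}]
\label{fact:suslin}
G\"odel's constructible universe satisfies GCH and contains a homogeneous normal
Suslin tree. Forcing with this tree adds a cofinal branch, preserves cardinals
and GCH, and adds no countable sequences of ground-model sets.
\end{fact}

\noindent Some sources require only two immediate successors. Keeping the root and
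the limit levels turns such a tree into one that is normal in our sense.

\section{Formal Statements of Our Results}

Our first result concerns thresholds. A \emph{rank function} on $(\cX,\Sigma)$ is a
surjection $\rho:\cX\to\omega_1+1$ for which all the following hypotheses lie in
$\Sigma$:
\[
h_\alpha=\{x:\rho(x)\ge\alpha\},\qquad \cH_\rho=\{h_\alpha:\alpha<\omega_1\}.
\]
The identity on $\omega_1+1$ is one example. For another, view the Cantor space as
the set $2^\Q$ of all sets of rationals. Put $\rho_\Q(\Q)=\omega_1$. For $x\ne\Q$,
let $\rho_\Q(x)$ be the order type of the longest well-ordered initial segment of
$x$.

\begin{restatable}[Independence Without Determinism]{theorem}{ThmMain}\label{thm:main}
For every rank function $\rho$, the class $\cH_\rho$ has VC dimension one and fails
UES. Moreover, the following hold.
\begin{enumerate}
\item If $\cov=\aleph_1$, then $\cH_\rho$ is learnable with
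$m(\varepsilon,\delta)=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$. The guarantee
holds for every distribution on $(\cX,\Sigma)$.
\item If $\cov>\aleph_1$, then for every learner and every $n$ there are a target
and a distribution on two points for which the error is at least $3/4$ with outer
probability one.
\item The map $\rho_\Q$ is a rank function for the Borel $\sigma$-algebra. For this
map, and for the identity on $\omega_1+1$, learnability of $\cH_\rho$ is independent
of ZFC.
\end{enumerate}
\end{restatable}

\noindent The proof is in Appendix~\ref{app:main}. In part~(i), each prediction of
the learner on each sample is a Borel function of the seed.

Next, let $T$ be a normal tree. On the disjoint union $\cX_T=T\sqcup\omega_1$, define
\begin{equation}\label{eq:tree}
h_t=\{s\in T:s\le t\}\cup\{\beta<\omega_1:\beta\ge\hgt(t)\},\qquad
\cH_T=\{h_t:t\in T\}.
\end{equation}
We use finite character in the sense of \cite{BHMSY19,BMM26}. A property has finite
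character if it is provably equivalent to a formula whose quantifiers range over
$\cX$ and $\cH$. A dimension $\mathrm D$ has finite character if the statements
$\mathrm D\ge s$ are provably expressed by a computable sequence of such formulas.
A property, or the finiteness of a dimension, \emph{characterizes} learnability if
ZFC proves the two equivalent.

\begin{restatable}[Independence Under GCH]{theorem}{ThmGCH}\label{thm:gch}
Let $T$ be the first tree as in Fact~\ref{fact:suslin} in the canonical well-order
of the constructible universe, and let $\cH_T$ be its class \eqref{eq:tree}, formed
there. Then $\cH_T$ has VC dimension two. It is not learnable in the constructible
universe, and it is learnable in a cardinal-preserving extension that satisfies GCH
and has no new countable sequences of ground-model sets. Hence its learnability is
independent of ZFC${}+{}$GCH, and no property or dimension of finite character
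characterizes learnability.
\end{restatable}

\noindent The proof is in Appendix~\ref{app:gch}. Its lower bound uses no property of
coin tosses. So this theorem remains true if the learner may draw its seed from a
probability space of its choice.

The last two theorems concern exceptional classes, that is, learnable classes
without UES.

\begin{restatable}[Domain Size]{theorem}{ThmDomain}\label{thm:domain}
ZFC proves the following.
\begin{enumerate}
\item If $|\cX|<\cov$, then a class over $\cX$ is learnable if and only if it
satisfies the two conditions of Definition~\ref{def:cond}.
\item For each $k\ge1$, there is a class $\cG_k$ of VC dimension at most $k$, on a
domain of cardinality $\aleph_k$, that fails UES and is learnable if and only if
$\cov\le\aleph_k$.
\item Suppose that $\cov<\aleph_\omega$ or that Martin's axiom holds. Then $\cX$
carries an exceptional class if and only if $|\cX|\ge\cov$.
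\end{enumerate}
\end{restatable}

\noindent The proof is in Appendix~\ref{app:domain}. The next theorem, proved in
Appendix~\ref{app:dim}, shows that ZFC cannot improve the dimension in part~(ii) or
dispense with the hypothesis of part~(iii).

\begin{restatable}[VC Dimension]{theorem}{ThmDim}\label{thm:dim}
Let $k\ge1$.
\begin{enumerate}
\item If there is a Sierpi\'nski set of cardinality $\aleph_k$, then every exceptional
class, on any domain, has VC dimension at least $k$.
\item After adding $\aleph_k$ random reals to a model of GCH, the least VC dimension
of an exceptional class is exactly $k$.
\item After adding $\aleph_{\omega+1}$ random reals to a model of GCH, there is no
exceptional class. Hence the statement that the two conditions of
Definition~\ref{def:cond} are equivalent to learnability is independent of ZFC.
\end{enumerate}
\end{restatable}

\section{Conclusion}

Independence in proper positive-only learning does not require a deterministic
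learner or a large domain. With an infinite seed, it occurs at VC dimension one and
cardinality $\aleph_1$, and at VC dimension two it persists under GCH. The
combinatorial characterization holds in ZFC below $\cov$, and on arbitrary domains it
can be neither proved nor refuted.

We leave two questions. If an exceptional class exists, must one exist on a domain
of cardinality $\cov$? Under the continuum hypothesis, is there a structural
description of the learnable classes on $\omega_1$? By Proposition~\ref{prop:tree},
such a description has to detect cofinal branches in trees.

\section*{AI Disclosure}
An AI system developed the proofs and wrote this paper.

\appendix

\section{Extended Preliminaries}\label{app:prelim}

This section states two classical theorems and reduces learning to the construction
of separators.

\paragraph{Uniform convergence and boxes.}
The dual class of $\cH$ consists of the sets $\{h\in\cH:y\in h\}$, for $y\in\cX$. Its
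VC dimension $d^\star$ is finite whenever $\VCdim(\cH)$ is finite \cite{Ass83}. We use
uniform convergence only in two cases where measurability is automatic.

\begin{fact}[\cite{VC71}]\label{fact:vc}
For all $d<\infty$ and $\eta,\delta>0$, there is $M$ with the following property. Let
$\cF$ be a family of events of VC dimension at most $d$ in a probability space.
Suppose that $\cF$ is countable or that the measure is countably supported. Then, with
probability at least $1-\delta$, a sample of $n\ge M$ independent points gives every
event in $\cF$ an empirical frequency within $\eta$ of its probability.
\end{fact}

\begin{fact}[\cite{Erd64}]\label{fact:box}
For all $k\ge1$ and $\gamma>0$, there is $L$ such that every subset of $[L]^k$ with at
least $\gamma L^k$ elements contains a box $\prod_{j=1}^k\{a_j,b_j\}$ with $a_j<b_j$
for all $j$.
\end{fact}

\paragraph{Separators.}
Let $S$ be finite, nonempty, and realizable. An \emph{$\eta$-separator} for $S$ is a map
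$g:\Omega\to\cH_S$ such that, for every exterior point $y$, the set
$\{r:y\in g(r)\}$ is measurable and has measure at most $\eta$. If
$\CLOS_\cH(S)\in\cH$, then a constant map is a $0$-separator. UES also supplies
separators, by choosing uniformly from the list.

Separators are the distributional exterior separability of \cite{BMMZ26}, with the
distribution generated by a seed. The next two lemmas follow that paper. We include
proofs to keep track of measurability.

\begin{lemma}\label{lem:sep}
A class is learnable if and only if it has finite VC dimension and every finite
nonempty realizable set has an $\eta$-separator for every $\eta>0$.
\end{lemma}

\begin{proof}
Suppose that $\cA$ learns $\cH$. Finite VC dimension follows from the usual lower
bound on finite shattered sets \cite{BEHW89,BMMZ26}. Fix $S$ and $\eta\in(0,1)$, and
let $U$ be uniform on $S$. Take
$n\ge\max\{m(1/(2|S|),\eta/2),\,m(1/2,\eta/2)\}$, and let $h=\cA(S',r)$, where
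$S'\sim U^n$ and $r\sim\mu$.

Fix $\ell_0\in\cH_S$. For the target $\ell_0$ and the distribution $U$, the error
exceeds $1/(2|S|)$ exactly when $S\not\subseteq h$. So the event
$E=\{S\not\subseteq h\}$ is measurable and has probability at most $\eta/2$.

For an exterior point $y$, choose $\ell\in\cH_S$ with $y\notin\ell$, and put
$\cD=\frac14U+\frac34\delta_y$. Then $\cD_+=U$, and the error exceeds $1/2$ exactly
when $y\in h$. So $\{y\in h\}$ is also measurable, with probability at most $\eta/2$.
Let $g=\ell_0$ on $E$ and $g=h$ elsewhere. Generating $(S',r)$ from a single seed by a
Borel map makes $g$ an $\eta$-separator.

Conversely, on a realizable sample of size $n$ with underlying set $S$, output $g(r)$,
where $g$ is a fixed $(1/n)$-separator for $S$. Every prediction is measurable in $r$,
so the error under a countably supported $\cD$ is measurable. The output $h$ contains
the sample. By Fact~\ref{fact:vc}, we therefore have
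$\cD(\ell\setminus h)\le\cD_+(\cX\setminus h)\le\varepsilon/2$ with probability at least
$1-\delta/2$, once $n$ is large in terms of $\VCdim(\cH)$, $\varepsilon$, and $\delta$.
Every point outside $\ell$ is exterior to $S$, so the expectation of
$\cD(h\setminus\ell)$ is at most $1/n$. For $n\ge4/(\varepsilon\delta)$, Markov's
inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lists}
Let $\VCdim(\cH)<\infty$. Suppose that, for every finite nonempty realizable $S$ and
every $\eta>0$, some countably supported distribution on $\cH_S$ includes each exterior
point with probability at most $\eta$. Then $\cH$ has UES.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:vc} to this distribution and the dual class, with $\delta=1/2$. It
gives a list in which each exterior point has frequency at most $2\eta$. The length of
the list depends only on $d^\star$ and $\eta$.
\end{proof}

\begin{remark}[Finitely many bits]\label{rem:bits}
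Suppose that a learner almost surely stops after reading finitely many bits of its seed.
Outside a null set, the separator built from it in Lemma~\ref{lem:sep} then takes
countably many values, each on a measurable set. So Lemma~\ref{lem:lists} gives UES.
Conversely, UES lists can be sampled by reading finitely many bits almost surely.
\end{remark}

\section{Related Work}\label{app:related}

This section compares our results with earlier ones and records where our tools come
from.

\paragraph{Independence of learnability.}
The first independence result for learning concerned the problem of estimating the
maximum \cite{BHMSY19}. The closest work to ours is \cite{BMM26}. In both papers, the
examples are decided by cardinal arithmetic, and in particular by GCH. The example in
Theorem~\ref{thm:gch} is not. We take from these papers the method of excluding
dimensions of finite character by comparing a model with a forcing extension.

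\paragraph{Randomized positive-only learning.}
The characterization in \cite{BMMZ26} passes from a distribution on hypotheses to a
finite list. This step amounts to uniform convergence for the dual class, and it is
valid under the usual measurability hypotheses for that class.
Theorems~\ref{thm:domain} and~\ref{thm:dim} describe what happens without them.

\paragraph{Measurability in VC theory.}
Durst and Dudley \cite{DD80} used initial segments of $\omega_1$ to show that uniform
convergence can fail at VC dimension one. Under the continuum hypothesis, an example of
this kind in \cite{BEHW89} gives a consistent rule that is not a PAC learner. A class
of Borel sets with such a rule was recently constructed in ZFC \cite{CFR26}. These
results concern the failure of particular rules under nonatomic distributions. Ours
concern the existence of any learner, and all our lower bounds use finitely supported
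distributions.

\paragraph{Free sets and Fubini theorems.}
Lemma~\ref{lem:kur} is a form of Kuratowski's theorem \cite{Kur51}. Its finite-valued
analogue is the reconstruction lemma used in \cite{BHMSY19,BMM26}. Families of small
sets of low VC dimension that cover all finite sets are studied in \cite{BKP25}, and
the related semilattices in \cite{Dit84}. We claim no novelty for the family from which
$\cG_k$ is built. Consistent Fubini theorems for nonmeasurable functions are due to
Friedman \cite{Fri80}, Freiling \cite{Fre86}, and Shipman \cite{Shi90}. Step~1 of
Lemma~\ref{lem:array} follows the idea, found in \cite{Kur51,Shi90}, of choosing
coordinates from sets of decreasing cardinality.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We recall the statement.
\ThmMain*

\noindent Both directions rest on the following lemma, which is proved in
Section~\ref{sec:ordinal}.

\begin{lemma}[Random countable ordinals]\label{lem:ordinal}
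If $\cov=\aleph_1$, there is $\xi:\Omega\to\omega_1$ such that $\{\xi\le\alpha\}$ is a
Borel null set for every $\alpha<\omega_1$. If $\cov>\aleph_1$, then for every
$\xi:\Omega\to\omega_1$ there is $\alpha<\omega_1$ with $\mu^*\{\xi\le\alpha\}=1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The class is a chain with more than one member, so its VC dimension is one. Fix a point
$\top$ with $\rho(\top)=\omega_1$. Every point of countable rank is exterior to
$\{\top\}$. All entries of a list $h_{\alpha_1},\dots,h_{\alpha_M}$ contain a point of
rank $\max_i\alpha_i$, so UES fails.

\paragraph{Step 1 (The learner).}
Assume $\cov=\aleph_1$, and take $\xi$ from Lemma~\ref{lem:ordinal}. On a sample
$x_1,\dots,x_n$ and a seed $r$, output $h_{\hat\alpha}$, where
\[
\hat\alpha=\begin{cases}
\min_i\rho(x_i),&\text{if this minimum is less than }\omega_1,\\
\xi(r),&\text{otherwise.}
\end{cases}
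\]
Fix $\varepsilon$, a target $h_\beta$, and any distribution $\cD$ with
$\cD(h_\beta)>0$. Almost surely, the sample lies in $h_\beta$ and $\xi(r)>\beta$. Then
$\hat\alpha\ge\beta$, and the error is $\cD(h_\beta\setminus h_{\hat\alpha})$, which is
nondecreasing in $\hat\alpha$.

If $\cD(h_\beta\setminus h_\alpha)\le\varepsilon$ for all $\alpha<\omega_1$, the failure
event is null. Otherwise, let $\alpha_1$ be the least ordinal with
$\cD(h_\beta\setminus h_{\alpha_1})>\varepsilon$. Almost surely $\xi(r)>\alpha_1$. So, up
to a null set, the learner fails exactly when all sample points lie in $h_{\alpha_1}$.
This event is measurable, and its probability is
$\cD_+(h_{\alpha_1})^n\le(1-\varepsilon)^n\le e^{-\varepsilon n}$. This proves~(i).

\paragraph{Step 2 (The lower bound).}
Assume $\cov>\aleph_1$, and fix a learner and $n$. Write $h_{\xi(r)}$ for its output on
$n$ copies of $\top$. Lemma~\ref{lem:ordinal} gives $\alpha$ with
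$\mu^*\{\xi\le\alpha\}=1$. Choose $y$ of rank $\alpha$, and put
\[
\ell=h_{\alpha+1},\qquad\cD=\tfrac14\delta_\top+\tfrac34\delta_y.
\]
Then $\cD_+=\delta_\top$. Whenever $\xi(r)\le\alpha$, the output contains the negative
point $y$. This proves~(ii).

\paragraph{Step 3 (Borel hypotheses).}
Every countable ordinal embeds in $\Q$, so $\rho_\Q$ is surjective. For $q\in\Q$ and
$\alpha<\omega_1$, let $E_{\alpha,q}$ consist of the sets $x\ni q$ for which
$x\cap(-\infty,q)$ is well ordered with order type $\alpha$. Then $x\in E_{\alpha,q}$ if
and only if $q\in x$ and both of the following hold:
\begin{itemize}
\item each $p\in x$ with $p<q$ satisfies $x\in E_{\beta,p}$ for some $\beta<\alpha$;
\item each $\beta<\alpha$ satisfies $x\in E_{\beta,p}$ for some $p<q$.
\end{itemize}
All these quantifiers range over countable sets, so $E_{\alpha,q}$ is Borel by induction
on $\alpha$. Hence
$h_\alpha=\{\Q\}\cup\bigcap_{\beta<\alpha}\bigcup_{q\in\Q}E_{\beta,q}$ is Borel.

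Finally, $\cov=\aleph_1$ under GCH, and $\cov=\aleph_2$ is consistent by
Fact~\ref{fact:random}. Together with (i) and~(ii), this proves~(iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ordinal}}\label{sec:ordinal}

\begin{proof}
If $\cov=\aleph_1$, cover $\Omega$ by Borel null sets $N_\alpha$, $\alpha<\omega_1$, and
let $\xi(r)=\min\{\alpha:r\in N_\alpha\}$. Then
$\{\xi\le\alpha\}=\bigcup_{\beta\le\alpha}N_\beta$ is a countable union of Borel null
sets.

Now let $\cov>\aleph_1$, let $\xi$ be arbitrary, and put $W_\alpha=\{\xi\le\alpha\}$. The
numbers $\mu^*(W_\alpha)$ are nondecreasing. Since countable subsets of $\omega_1$ are
bounded, they attain their supremum at some $\alpha_0$. Choose a measurable
$B\supseteq W_{\alpha_0}$ with $\mu(B)=\mu^*(W_{\alpha_0})$. For $\alpha\ge\alpha_0$,
\[
\mu(B)=\mu^*(W_\alpha)=\mu^*(W_\alpha\cap B)+\mu^*(W_\alpha\setminus B)
\ge\mu(B)+\mu^*(W_\alpha\setminus B).
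\]
Thus the $\aleph_1$ sets $W_\alpha\setminus B$ are null. They cover the measurable set
$\Omega\setminus B$, which must therefore be null. Hence $\mu^*(W_{\alpha_0})=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gch}}\label{app:gch}

We recall the statement.
\ThmGCH*

\noindent We use an exact criterion, proved in Section~\ref{sec:tree}.

\begin{proposition}\label{prop:tree}
Let $T$ be a normal tree. Then $\cH_T$ has VC dimension two. It is learnable if and only
if $\cov=\aleph_1$ and every node of $T$ lies on a cofinal branch.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gch}]
Let $M_0$ be the constructible universe, and let $M_1$ be its extension by forcing with
$T$. By Fact~\ref{fact:suslin}, both satisfy GCH, they have the same cardinals, and no
countable sequences of elements of $M_0$ are added. In particular, $T$ is normal in both,
and they have the same sets $\cX_T$ and $\cH_T$.

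In $M_0$, the tree has no cofinal branch, so $\cH_T$ is not learnable. In $M_1$, it has a
cofinal branch $b$. Given a node $s$, some automorphism in $M_0$ sends the node of $b$ on
level $\hgt(s)$ to $s$. The image of $b$ is a cofinal branch through $s$. GCH gives
$\cov=\aleph_1$, so $\cH_T$ is learnable in $M_1$.

The last assertion follows as in \cite{BHMSY19,BMM26}. The two models evaluate formulas
with quantifiers over $\cX_T$ and $\cH_T$ in the same structure, and the satisfaction
relation of this structure is absolute between them. So a property or dimension of finite
character has the same value in both.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}\label{sec:tree}

\begin{proof}
No two ordinals are shattered, since a hypothesis containing the smaller contains the
larger. No two nodes are shattered either: a hypothesis containing a node contains its
predecessors and no incomparable node. So the VC dimension is at most two. A node
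$s\in T_1$ and the ordinal $1$ are shattered by the hypotheses $h_t$ with
$t\in T_1\cup T_2$, because the conditions $s\le t$ and $\hgt(t)\le1$ can be chosen
independently.

\paragraph{Step 1 (From branches to separators).}
Assume that $\cov=\aleph_1$ and that every node lies on a cofinal branch. Let $S$ be
finite, nonempty, and realizable. Its nodes form a chain. Let $s$ be the highest of them,
or the root if there are none. Let $\beta$ be the least ordinal in $S$, or $\omega_1$ if
there are none. The hypotheses containing $S$ are the $h_t$ with $t\ge s$ and
$\hgt(t)\le\beta$. So the closure of $S$ contains
\[
C=\{u\in T:u\le s\}\cup[\beta,\omega_1).
\]
If $\beta=\hgt(s)$, only $h_s$ contains $S$, and it gives a $0$-separator. Otherwise, fix
$M\ge1/\eta$ and distinct immediate successors $s_1,\dots,s_M$ of $s$.

If $\beta<\omega_1$, extend each $s_j$ to a node $t_j\in T_\beta$. The sets
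$h_{t_j}\setminus C$ are pairwise disjoint, so a uniform choice among the $h_{t_j}$ is an
$\eta$-separator.

If $\beta=\omega_1$, choose a cofinal branch $b_j$ through each $s_j$, and take $\xi$ from
Lemma~\ref{lem:ordinal}. Use the seed to generate a uniform $j\in[M]$ and an independent
seed $r$. Output $h_t$, where $t$ is the node of $b_j$ of height $\max\{\xi(r),\hgt(s)\}$.
This height exceeds any fixed countable ordinal almost surely. Hence each ordinal lies in
$h_t$ with probability zero. For a node $u\notin C$, the event $\{u\in h_t\}$ differs from
$\{u\in b_j\}$ by a null set, and $u$ lies on at most one of the $M$ branches. So this
event is measurable and has probability at most $1/M$.

By Lemma~\ref{lem:sep}, the class is learnable.

\paragraph{Step 2 (From separators to branches).}
Assume that $\cH_T$ is learnable, and fix a node $s$. By Lemma~\ref{lem:sep}, the set
$\{s\}$ has a $(1/2)$-separator $r\mapsto h_{t(r)}$, with $t(r)\ge s$. Every ordinal
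$\alpha<\omega_1$ is exterior, since $s$ has extensions above level $\alpha$. Therefore
\begin{equation}\label{eq:height}
\Pr[\hgt(t(r))\le\alpha]=\Pr[\alpha\in h_{t(r)}]\le\tfrac12\qquad(\alpha<\omega_1).
\end{equation}
By Lemma~\ref{lem:ordinal}, this forces $\cov=\aleph_1$.

For a node $u$, put $p(u)=\Pr[u\le t(r)]=\Pr[u\in h_{t(r)}]$. This probability exists,
because either $u$ is exterior or the event is certain. On each level these events are
disjoint and countable in number, so \eqref{eq:height} gives
\[
\tfrac12\le\sum_{u\in T_\alpha}p(u)\le1\qquad(\alpha<\omega_1).
\]
Each level thus has a node with $p(u)>0$. Hence, for some $q\in\Nat$, the set
$T'=\{u:p(u)\ge1/q\}$ meets uncountably many levels. It is closed downward, so it meets
every level, and it does so in at most $q$ nodes.

The product $\prod_{\alpha<\omega_1}(T'\cap T_\alpha)$ of finite sets is compact. The
conditions $u_\alpha\le u_\gamma$, for $\alpha<\gamma$, are closed. Any finitely many of
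them can be met by taking predecessors of one sufficiently high node of $T'$. So they can
all be met, and $T'$ contains a cofinal branch. The only node on level $\hgt(s)$ with
$p(u)>0$ is $s$, so this branch passes through $s$.
\end{proof}

\noindent The construction of the branch uses only countable additivity. If the learner's
seed comes from another probability space, the proof of Lemma~\ref{lem:sep} gives a
separator on the product of that space with a finite set, and the construction applies
unchanged. This justifies the comment after Theorem~\ref{thm:gch}.

\section{Proof of Theorem~\ref{thm:domain}}\label{app:domain}

We recall the statement.
\ThmDomain*

\noindent Part~(ii) uses the following classical lemma, whose proof we include in
Section~\ref{sec:kur}.

\begin{lemma}[\cite{Kur51}]\label{lem:kur}
Let $k\ge0$ and $|A|\le\aleph_k$. One can assign a countable set $f(J)\subseteq A$ to each
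$J\subseteq A$ with $|J|\le k$ so that every finite $U\subseteq A$ has a subset $J$ with
$|J|\le k$ and $U\subseteq f(J)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:domain}~(i)]
By Lemma~\ref{lem:sep}, it remains to show that a learnable class has UES. Fix $\eta>0$,
and take $M$ from Fact~\ref{fact:vc} for $d^\star$, $\eta$, and $\delta=1/2$. Let $g$ be an
$\eta$-separator for a finite nonempty realizable $S$. For a set $Y$ of exterior points,
put
\[
G_Y=\bigl\{(r_1,\dots,r_M)\in\Omega^M:
|\{i:y\in g(r_i)\}|\le2\eta M\text{ for all }y\in Y\bigr\}.
\]
The sets $\{r:y\in g(r)\}$ form a family of VC dimension at most $d^\star$. So, for
countable $Y$, the set $G_Y$ is measurable and has measure at least $1/2$.

Some countable $Y_0$ minimizes this measure: take the union of a sequence of countable sets
approaching the infimum. By minimality, $G_{Y_0}\setminus G_{\{y\}}$ is null for every
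exterior $y$. There are fewer than $\cov$ such points, so these null sets do not cover
$G_{Y_0}$. An uncovered tuple gives a list $g(r_1),\dots,g(r_M)$ in which every exterior
point has frequency at most $2\eta$. Since $M$ does not depend on $S$, this proves UES.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}~(ii)]
Take $f$ from Lemma~\ref{lem:kur} with $A=\omega_k$.

\paragraph{Step 1 (Defining the class).}
Call $F\subseteq\omega_k$ \emph{closed} if $f(J)\subseteq F$ for all $J\subseteq F$ with
$|J|\le k$. Intersections of closed sets are closed. The least closed set $\cl(U)$
containing a finite set $U$ is countable, as it arises from $U$ by countably many rounds of
applying $f$. Let $\cF$ consist of all sets $\cl(U_1)\cap\dots\cap\cl(U_q)$, with $q\ge1$
and all $U_i$ finite. Then $|\cF|\le\aleph_k$, and equality holds because these countable
sets cover $\omega_k$. Write $\top$ for the closed set $\omega_k$, and define
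\[
\cX_k=\cF\cup\{\top\},\qquad h_G=\{F\in\cX_k:F\supseteq G\},\qquad
\cG_k=\{h_G:G\in\cF\}.
\]

\paragraph{Step 2 (Bounding the VC dimension).}
Suppose that $F_0,\dots,F_k\in\cX_k$ are shattered. For each $i$, some $G_i\in\cF$ is
contained in $F_j$ exactly when $j\ne i$. Pick $a_i\in G_i\setminus F_i$. Then $a_i\in F_j$
if and only if $j\ne i$, so the $a_i$ are distinct. The set $U=\{a_0,\dots,a_k\}$ has a
subset $J$ with $|J|\le k$ and $U\subseteq f(J)$. This subset omits some $a_i$, and hence
lies in $F_i$. Since $F_i$ is closed, $a_i\in f(J)\subseteq F_i$, a contradiction.

\paragraph{Step 3 (Failure of UES).}
Every $F\in\cF$ is exterior to $\{\top\}$, since $F\notin h_{\cl(\{a\})}$ for any
$a\in\omega_k\setminus F$. Given a list $h_{G_1},\dots,h_{G_M}$, choose finite sets $U_j$
with $G_j\subseteq\cl(U_j)$. The exterior point $\cl(U_1\cup\dots\cup U_M)$ belongs to every
entry. So UES fails. By part~(i), the class is not learnable if $\cov>\aleph_k$.

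\paragraph{Step 4 (Learnability).}
Assume $\cov\le\aleph_k$. If a finite $S\subseteq\cX_k$ contains a member of $\cF$, then
$G=\bigcap S$ lies in $\cF$, and $h_G$ is the least hypothesis containing $S$. So $S$ has a
constant $0$-separator. For $S=\{\top\}$, a cover of $\Omega$ by at most $\aleph_k$ null sets
gives a map $\xi:\Omega\to\omega_k$ with null fibers. Put $g(r)=h_{\cl(\{\xi(r)\})}$. For
$F\in\cF$, we have $F\in g(r)$ if and only if $\xi(r)\in F$. This event is null because $F$
is countable. Thus $g$ is a $0$-separator, and Lemma~\ref{lem:sep} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}~(iii)]
Part~(i) gives one direction. Adding points that lie in no hypothesis affects neither UES
nor the criterion of Lemma~\ref{lem:sep}. So it suffices to find an exceptional class on a
domain of cardinality $\cov$. If $\cov=\aleph_k$, take $\cG_k$.

Under Martin's axiom, $\cov=\cc$. Take the intervals $[\alpha,\cc]$, for $\alpha<\cc$, on the
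ordinal $\cc+1$. As in Theorem~\ref{thm:main}, this class has VC dimension one and fails UES.
The only finite nonempty set whose closure is not a hypothesis is $\{\cc\}$. Let
$\xi:\Omega\to\cc$ be a bijection. For $y<\cc$, the set $\{\xi\le y\}$ has cardinality less
than $\cc$, and so is null. Hence $r\mapsto[\xi(r),\cc]$ is a $0$-separator for $\{\cc\}$, and
the class is learnable.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kur}}\label{sec:kur}

\begin{proof}
For $k=0$, take $f(\varnothing)=A$. For $k\ge1$, well-order $A$ so that each $a$ has at most
$\aleph_{k-1}$ predecessors. By induction, there is a map $f_a$ for the set of these
predecessors, with parameter $k-1$. Put $f(\varnothing)=\varnothing$, and put
$f(J)=\{a\}\cup f_a(J\setminus\{a\})$ when $a=\max J$. Given a finite nonempty $U$ with maximum
$a$, choose $J'\subseteq U\setminus\{a\}$ with $|J'|\le k-1$ and
$U\setminus\{a\}\subseteq f_a(J')$. Then $J=J'\cup\{a\}$ works.
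\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We recall the statement.
\ThmDim*

\noindent An \emph{array} is a family $u=(u_{j,a})_{j\in[k],\,a\in[L]}$ of seeds, where $j$
indexes the rows. Let $u^{j,a}$ be the partial array obtained by erasing
$u_{j,a},\dots,u_{j,L}$. It retains the earlier entries of row $j$ and all entries of the other
rows. The following lemma replaces a union bound over random arrays. It allows the forbidden
sets to depend on the partial array in an arbitrary way. Its proof is in
Section~\ref{sec:array}.

\begin{lemma}[Avoiding small sets without joint measurability]\label{lem:array}
Suppose that there is a Sierpi\'nski set of cardinality $\aleph_k$, and let
$0\le\theta<1/(2kL)$. For each $(j,a)$ and each partial array $v$ of the form $u^{j,a}$, let
$B_{j,a}(v)\subseteq\Omega$ be a measurable set of measure at most $\theta$. Then there is an
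array $u$ with
\[
u_{j,a}\notin B_{j,a}(u^{j,a})\qquad\text{for all }j\in[k],\ a\in[L].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We first prove~(i). Let $\cH$ be exceptional.

\paragraph{Step 1 (Choosing the parameters).}
By Lemma~\ref{lem:sep}, the VC dimension of $\cH$ is finite. Since UES fails,
Lemma~\ref{lem:lists} gives a finite nonempty realizable $S$ and $\gamma>0$ such that
\begin{equation}\label{eq:heavy}
\text{every finite list in $\cH_S$ has an exterior point of frequency greater than $\gamma$.}
\end{equation}
Take $L$ from Fact~\ref{fact:box} for $k$ and $\gamma$. Choose $\eta>0$ so small that
$\theta=2^{L^k}L^k\eta$ is less than $1/(2kL)$. Let $g$ be an $\eta$-separator for $S$, and write
$N_y=\{r:y\in g(r)\}$. For every finite nonempty $R\subseteq\Omega$ such that the hypotheses
$g(r)$, $r\in R$, have a common exterior point, fix one such point $y(R)$.

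\paragraph{Step 2 (Building a grid of hypotheses).}
For an array $u$, an index $t\in[L]^k$, and a set $Q\subseteq[L]^k$, put
\[
r_t=u_{1,t_1}\oplus\dots\oplus u_{k,t_k},\qquad R_Q=\{r_t:t\in Q\}.
\]
We claim that some array has the following property for all $j\in[k]$ and $a\in[L]$:
\begin{equation}\label{eq:avoid}
\text{if $Q\subseteq\{t:t_j<a\}$, the point $y(R_Q)$ is defined, and $t'_j=a$, then }
y(R_Q)\notin g(r_{t'}).
\end{equation}
Fix $j$, $a$, $Q$, and $t'$ as in \eqref{eq:avoid}. The partial array $u^{j,a}$ determines $R_Q$,
and hence $y(R_Q)$. It also determines $c=\bigoplus_{i\ne j}u_{i,t'_i}$. Since
$r_{t'}=u_{j,a}\oplus c$, the requirement says that $u_{j,a}$ avoids the translate
$N_{y(R_Q)}\oplus c$, whose measure is at most $\eta$. Let $B_{j,a}(u^{j,a})$ be the union of
these translates over all $Q$ and $t'$. There are at most $2^{L^k}L^k$ of them, so this union has
measure at most $\theta$. Lemma~\ref{lem:array} now proves the claim. Fix such an array.

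\paragraph{Step 3 (Shattering $k$ points).}
Apply \eqref{eq:heavy} to the list $(g(r_t))_{t\in[L]^k}$. Some exterior point lies in $g(r_t)$
for more than $\gamma L^k$ indices $t$. By Fact~\ref{fact:box}, these indices contain a box
$Q=\prod_j\{a_j,b_j\}$ with $a_j<b_j$. Let $Q_j=\{t\in Q:t_j=a_j\}$. The hypotheses indexed by
$Q_j$ have a common exterior point, so $y_j=y(R_{Q_j})$ is defined.

Let $t\in Q$. If $t_j=a_j$, then $y_j\in g(r_t)$ by the definition of $y_j$. If $t_j=b_j$, then
$y_j\notin g(r_t)$ by \eqref{eq:avoid}, applied to $Q_j$ with $a=b_j$. Thus the hypotheses
$g(r_t)$, $t\in Q$, realize all $2^k$ labelings of $y_1,\dots,y_k$. In particular, these points
are distinct, and $\VCdim(\cH)\ge k$. This proves~(i).

\paragraph{Step 4 (The models).}
By Fact~\ref{fact:random}, the model in~(ii) has a Sierpi\'nski set of cardinality $\aleph_k$ and
satisfies $\cov=\aleph_k$. Part~(i) gives the lower bound, and the class $\cG_k$ of
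Theorem~\ref{thm:domain} attains it.

The model in~(iii) has Sierpi\'nski sets of cardinality $\aleph_k$ for all $k\ge1$, because
uncountable subsets of Sierpi\'nski sets are Sierpi\'nski sets. By~(i), an exceptional class would
have infinite VC dimension, contradicting Lemma~\ref{lem:sep}. So the two conditions are equivalent
to learnability in this model. Under GCH they are not, by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:array}}\label{sec:array}

\begin{proof}
We treat null sets first and then reduce to that case.

\paragraph{Step 1 (The case $\theta=0$).}
Choose subsets $Z_1,\dots,Z_k$ of the Sierpi\'nski set with $|Z_j|=\aleph_j$. We fill row $j$ with
elements of $Z_j$, taking the rows in the order $k,k-1,\dots,1$ and filling each from left to
right.

When we reach $(j,a)$, rows $j+1,\dots,k$ and the earlier entries of row $j$ are fixed. There are
at most $\aleph_{j-1}$ ways to fill rows $1,\dots,j-1$, and so at most $\aleph_{j-1}$ possible
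values of $u^{j,a}$. For each of them, the null set $B_{j,a}(u^{j,a})$ meets $Z_j$ in a countable
set. Together these sets contain at most $\aleph_{j-1}$ elements of $Z_j$. Choose $u_{j,a}\in Z_j$
outside all of them. The requirement at $(j,a)$ then holds however the remaining entries are
chosen.

\paragraph{Step 2 (Replacing seeds by sequences).}
Let $\theta>0$. Consider arrays $z$ whose entries are sequences $z_{j,a}\in\Omega^\Nat$. For
$\tau\in[n]^{[k]\times[L]}$, let $z[\tau]$ be the array of seeds with entries
$z_{j,a}(\tau_{j,a})$. The partial array $z^{j,a}$ determines the family
\[
\mathcal B_n=\bigl\{B_{j,a}(z[\tau]^{j,a}):\tau\in[n]^{[k]\times[L]}\bigr\},
\]
which consists of at most $n^{kL}$ measurable sets of measure at most $\theta$. Call
$x\in\Omega^\Nat$ \emph{$n$-bad for $z^{j,a}$} if some set in $\mathcal B_n$ contains $x(i)$ for
more than $2\theta n$ indices $i\in[n]$. By Hoeffding's inequality, the $n$-bad sequences form a
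set of measure at most $n^{kL}e^{-2\theta^2n}$. These bounds are summable. By the Borel--Cantelli
lemma, the sequences that are $n$-bad for infinitely many $n$ form a null set, and this set depends
only on $z^{j,a}$.

Identify $\Omega^\Nat$ with $\Omega$, and apply Step~1 to these null sets. It gives an array $z$ in
which each $z_{j,a}$ is $n$-bad for $z^{j,a}$ for only finitely many $n$. The array has finitely
many entries, so we can fix an $n$ for which none of them is $n$-bad.

\paragraph{Step 3 (A finite union bound).}
Choose $\tau\in[n]^{[k]\times[L]}$ uniformly at random, and put $u=z[\tau]$. Fix $(j,a)$, and
condition on all coordinates of $\tau$ except $\tau_{j,a}$. This fixes the set
$B_{j,a}(u^{j,a})$. Since $z_{j,a}$ is not $n$-bad, the entry $u_{j,a}=z_{j,a}(\tau_{j,a})$ lies in
that set with probability at most $2\theta$. Hence some requirement fails with probability at most
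$2kL\theta<1$, and some $\tau$ gives the desired array.
\end{proof}

\end{document}
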